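```latex
\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sx}{\mathsf x}
\newcommand{\sz}{\mathsf z}
\newcommand{\sw}{\mathsf w}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\sr}{\mathsf r}
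\newcommand{\sh}{\mathsf h}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}

\title{Gaussian State Evolution of a Calibrated Plug-and-Play\\
Difference-of-Convex Algorithm with Local Denoisers\\
for Coded Diffraction Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods for phase retrieval use a denoiser trained on Gaussian noise, although the data are nonlinear and the same few masks are reused throughout. We prove that, for a calibrated PnP iteration, the noise entering the denoiser has asymptotically Gaussian local statistics. The image is deterministic and bounded, and its number of pixels tends to infinity. The numbers of random phase masks and of iterations are fixed, and the denoisers have a bounded receptive field and satisfy a Lipschitz-type condition. Either consecutive iterations use different masks, or each denoised pixel is uncorrelated with its own input noise. The limiting noise is independent across pixels, with a variance map given by an explicit recursion, so the reconstruction error equals a Gaussian denoising error. This map need not be constant, and the usual white-noise prediction can fail. The proof rests on a Gaussian limit theorem for iterations of a deterministic orthogonal matrix with small entries. As an application, a self-calibrated difference-of-convex step recovers any bounded nonnegative image of unit mean square from two noiseless patterns, without oversampling, to any fixed accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, with probability tending to one.
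\end{abstract}

\section{Introduction}
This paper concerns the recovery of an image $x\in\Cx^n$ from the coded diffraction patterns
\begin{equation}\label{eq:data}
 b_l=\varrho(\cK_lx,\xi_l),\qquad \cK_lx=\cF(\theta_l\odot x),\qquad l=1,\dots,m,
\end{equation}
by a plug-and-play (PnP) iteration of the form
\begin{equation}\label{eq:pnp}
 z^t=\frac1{|\cB_t|}\sum_{l\in\cB_t}\cK_l^*\,\phi_t(b_l,\cK_lx^t),\qquad x^{t+1}=\cD_t(z^t).
\end{equation}
Here $\cF$ is the unitary Fourier transform on a periodic $n_1\times n_2$ grid with $n=n_1n_2$ pixels. The mask entries $\theta_{l,k}$ are uniform on the unit circle, the entries of $\xi_l$ are standard complex Gaussians, and all are independent. The detector $\varrho$ and the data step $\phi_t$ act entrywise. The set $\cB_t\subseteq\{1,\dots,m\}$ is the batch of masks used at time $t$, and $\cD_t$ is a denoiser.

\paragraph{Gaussian denoisers in phase retrieval.}
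\citet{chow} place Rician noise removal and phase retrieval with four masks in one difference-of-convex (DC) framework. They use the same Gaussian denoiser for both tasks, without retraining. Their justification is variational: the denoiser is read as a Bregman proximal map, and the conclusion is convergence to a critical point. An argument of this kind does not say how far that point is from $x$. It also makes no use of the one thing the denoiser was trained to do. The underlying question is whether $z^t-x$ is in fact Gaussian noise.

\paragraph{State evolution.}
For matrices with independent entries or with rotational invariance, suitably calibrated iterations have this property, and the noise level follows a scalar recursion called state evolution. The model \eqref{eq:data} is far more rigid. It contains only $mn$ random phases, and these generate the data as well as every iterate. Nothing mixes the pixels, so the spatial structure of the image and of a convolutional denoiser interacts with $\cF$. To our knowledge, no state evolution has been proved for a nonlinear iteration with such a denoiser in this model.

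\paragraph{Contributions.}
All limits are taken as the dimension grows, with the numbers of masks and iterations and the receptive field held fixed.
\begin{itemize}
\item We prove a Gaussian limit theorem for iterations that alternate between a deterministic orthogonal matrix with uniformly small entries and its transpose (Theorem~\ref{thm:main}). The nonlinearities must be local and orthogonal to affine functions. They may be nonseparable and may vary from site to site.

\item We deduce the state evolution of \eqref{eq:pnp} for every bounded image (Theorem~\ref{thm:se}). The data step must be calibrated by two scalars. If consecutive batches are disjoint, any local denoiser is allowed, unmodified. Then $z^t$ has the local statistics of $x$ plus independent Gaussian noise with an explicit variance map. In particular, alternating between two masks has the same limit as drawing a new mask at each iteration.

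\item We show by example that the variance map can stay away from a constant (Proposition~\ref{prop:white}). Thus a scalar noise level does not in general predict the error.

\item We calibrate the Rician DC step of \citet{chow} from the data. For bounded nonnegative images of unit mean square and small Rician noise, two masks then give a mean square error that decays geometrically to a constant multiple of the detector noise variance. One mask suffices up to an extra term measuring the roughness of the image (Corollary~\ref{cor:rec}).
\end{itemize}
We do not prove exact recovery or convergence of the iterates at fixed $n$. We also do not analyze the algorithm of \citet{chow} with its original kernel, step size and inertia. The paper contains no numerical experiments.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:limit} states the Gaussian limit theorem, which is proved in Appendix~\ref{app:proofs} with tools from Appendix~\ref{app:prelim}. Section~\ref{sec:pnp} derives the state evolution, Section~\ref{sec:appl} gives the applications, and Section~\ref{sec:concl} concludes.

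\section{Related Work}\label{sec:related}

\subsection{Plug-and-Play Methods}
PnP goes back to \citet{venkat}. Gradient step denoisers with a contractive residual are proximal maps \citep{hurault22}, and \citet{hurault23} train a separate denoiser for a Bregman geometry. Avoiding that training is a central aim of \citet{chow}. A second line of work designs the iteration so that the input noise looks Gaussian \citep{metzler16}. For coded diffraction, learned denoisers have been used successfully by \citet{metzler18} and \citet{shastri}.

\subsection{Coded Diffraction Patterns}
Exact recovery of a fixed signal by convex programming was proved with $O(\log^4n)$ masks by \citet{candes}, with $O(\log^2n)$ by \citet{gross}, and with $O(\log n)$ by \citet{huangli}. Stability at the last rate is due to \citet{cai}. These results cover arbitrary signals under other mask distributions and involve no denoiser. With one or two oversampled patterns, \citet{chen} prove local convergence of alternating projections. The serial use of masks that we adopt appears in their work. Recovery from a single pattern with image priors is studied by \citet{hu}.

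\subsection{State Evolution and Universality}
State evolution was proved for Gaussian matrices by \citet{bayati} and for rotationally invariant matrices by \citet{rangan}. Nonseparable denoisers are covered in these settings by \citet{berthier} and \citet{fletcher}, and for independent non-Gaussian entries by \citet{lovig}. Our orthogonality condition is the divergence-free principle of \citet{maping}, \citet{rangan} and \citet{gvamp}.

The closest results concern structured matrices. \citet{db} treat a linearized phase retrieval iteration for subsampled Hadamard matrices and a Gaussian signal, and leave the nonlinear iteration open. \citet{dls}, \citet{dsl} and \citet{wzf} prove that entrywise iterations of semi-random matrices behave as in the invariant model. \citet{gorini} study deterministic Fourier-type matrices through traffic distributions. Theorem~\ref{thm:main} allows local, spatially varying maps, for which the limit can differ from the invariant one. A nonwhite state evolution was observed empirically in magnetic resonance imaging by \citet{millard}. Table~\ref{tab} summarizes the comparison.

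In place of a combinatorial expansion, our proof propagates a Stein kernel along the iteration. Stein kernels and Gaussian interpolation are standard tools \citep{chatterjee,np}. Lemma~\ref{lem:alt} is in the spirit of the asymptotic freeness results of \citet{af}.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Work & Matrix & Nonlinear & Nonseparable\\
\midrule
\citet{berthier} & Gaussian & yes & yes\\
\citet{fletcher} & rotationally invariant & yes & yes\\
\citet{lovig} & independent entries & yes & yes\\
\citet{db} & subsampled Hadamard & no & no\\
\citet{dls,wzf} & semi-random & yes & no\\
This paper & coded diffraction & yes & yes (local)\\
\bottomrule
\end{tabular}
\caption{Rigorous state evolution results, by matrix model and type of iteration.}
\label{tab}
\end{table}

\section{A Gaussian Limit for Alternating Iterations}\label{sec:limit}
We first fix notation, then describe a general iteration and its Gaussian model, and finally compare the two.

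\subsection{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_N=\|v\|/\sqrt N$, and $\av v$ for the mean of the entries of $v$. For a matrix $W$ we put
\[
 |W|_\infty=\max_{i,j}|W_{ij}|,\qquad |W|_4=\Big(\frac1N\sum_{i,j}W_{ij}^4\Big)^{1/4}.
\]
The Jacobian of $f$ is $Df$. We identify $\Cx$ with $\R^2$, and $\CN$ denotes the circular complex Gaussian law. Variables of a Gaussian model are set in sans serif. The constants $C$ and $\kappa>0$ may change from line to line but never depend on the dimension.

\begin{definition}{\rm({\bf Local map})}\label{def:local}
Let $L\ge1$. A map $f:\R^{N'}\to\R^N$ is $L$-local if each component $f_k$ depends only on a set $S_k$ of at most $L$ coordinates, no coordinate lies in more than $L$ of these sets, and
\begin{equation}\label{eq:local}
 |f_k(z)|\le L(1+|z|),\qquad |f_k(z)-f_k(z')|\le L(1+|z|+|z'|)^L|z-z'|,
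\end{equation}
where $|\cdot|$ is the maximum norm on $S_k$. If the first bound is relaxed to $L(1+|z|)^2$, we call $f$ an $L$-local observable.
\end{definition}

A fixed convolutional network with Lipschitz activations and no global pooling or normalization is $L$-local, with $L$ independent of the image size. For softplus activations, the same holds for the gradient step denoiser built from it, which is the architecture used by \citet{chow}.

\subsection{The Iteration and Its Gaussian Model}
Let $U$ be a deterministic $N\times N$ orthogonal matrix. Put $U_t=U$ for even $t$ and $U_t=U^\top$ for odd $t$. Some of the indices $1,\dots,T$, including $1$, are called \emph{sources}. For these, the vectors $Z_t\sim\mathcal N(0,I_N)$ are drawn independently. For every other index,
\begin{equation}\label{eq:iter}
 Z_t=U_t\,f_t(Z_{t-1},Z_{t-3},\dots).
\end{equation}
Thus $f_t$ sees the earlier blocks of the opposite parity. We write $Z=(Z_1,\dots,Z_T)$ and abbreviate the right side to $U_tf_t(Z)$.

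\begin{definition}{\rm({\bf Gaussian model})}\label{def:model}
The model of \eqref{eq:iter} is the centered Gaussian vector $\sZ=(\sZ_1,\dots,\sZ_T)$ with the following covariance $\Sigma$. Each source block is standard and independent of all other blocks. Blocks of opposite parity are independent. For non-sources $t,s$ of equal parity,
\[
 \Sigma_{ts}=U_t\,\E\big[f_t(\sZ)f_s(\sZ)^\top\big]\,U_t^\top .
\]
\end{definition}

This determines $\Sigma$ recursively, since the right sides form a Gram matrix that involves only earlier blocks.

\begin{assumption}\label{asm:main}
The matrix and the maps satisfy the following conditions.
\begin{itemize}
\item[(i)] $|U|_\infty\le L/\sqrt N$, and every $f_t$ is $L$-local.
\item[(ii)] $\E f_t(\sZ)=0$, and $\E[f_t(\sZ)\sZ_s^\top]=0$ for all $s<t$.
\end{itemize}
\end{assumption}

\subsection{Convergence to the Gaussian Model}
The mechanism behind the limit is that matrices with small entries cannot build up large entries when centered diagonal factors separate them. The proof is in Appendix~\ref{app:alt}.

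\begin{lemma}{\rm({\bf Alternating products})}\label{lem:alt}
Let $\sZ$ be any centered Gaussian vector whose covariance has norm at most $C_0$. Let $y_1,\dots,y_p$ be $C^2$ maps into $\R^N$ with bounded second derivatives, entries bounded by $C_0$, $\|Dy_q\|\le C_0$ and $\E y_q(\sZ)=0$. Let $V_0,\dots,V_p$ be deterministic $N\times N$ matrices with $\|V_q\|\le C_0$ and $|V_q|_\infty\le\omega$. Then
\[
 W=V_0\diag(y_1(\sZ))V_1\cdots\diag(y_p(\sZ))V_p
\]
satisfies $\E|W|_4^4\le C\omega^{\kappa}$, where $C$ and $\kappa\in(0,1]$ depend only on $p$ and $C_0$.
\end{lemma}

For smooth maps this gives a comparison with a polynomial rate, proved in Appendix~\ref{app:smooth}.

\begin{proposition}{\rm({\bf Smooth case})}\label{prop:smooth}
Let Assumption~\ref{asm:main} hold. Suppose also that each $f_t$ is $C^3$, that its partial derivatives of orders one to three are bounded by $L$, and that $\E Df_t(\sZ)=0$. Let $\Psi:\R^{TN}\to\R$ be $C^2$ with
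\begin{equation}\label{eq:test}
 \|\nabla\Psi(z)\|\le L(\sqrt N+\|z\|),\qquad |\nabla^2\Psi(z)|_\infty\le L,\qquad \sum_{a,a'}|\partial_a\partial_{a'}\Psi(z)|\le LN .
\end{equation}
Then $\E|\Psi(Z)-\E\Psi(\sZ)|\le CN^{1-\kappa}$, where $C$ and $\kappa$ depend only on $T$ and $L$.
\end{proposition}

An approximation argument, given in Appendix~\ref{app:main}, removes the smoothness. The covariance $\Sigma$ may be singular.

\begin{theorem}{\rm({\bf Gaussian limit})}\label{thm:main}
For all $T$ and $L$ there is a sequence $\varepsilon_N\to0$ such that, under Assumption~\ref{asm:main}, every $L$-local observable $\psi:\R^{TN}\to\R^N$ satisfies
\[
 \E\big|\av{\psi(Z)}-\E\av{\psi(\sZ)}\big|\le\varepsilon_N .
\]
\end{theorem}

\section{State Evolution of the Plug-and-Play Iteration}\label{sec:pnp}
We now return to \eqref{eq:data} and \eqref{eq:pnp}. Throughout, $m$, the number of iterations and the constant $L$ are fixed. All other data may depend on $n$.

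\subsection{The Variance Map}
Put $\Phi_t(w,\xi,p)=\phi_t(\varrho(w,\xi),p)$. Starting from $\sx^0=x^0$, we define random images $\sx^t$ by a recursion in which no mask appears. Given the law of $\sx^t$, draw independently for each pixel $k$
\begin{equation}\label{eq:P}
 (\mathsf a_k,\mathsf a'_k)\sim\CN(0,P^t_k),\qquad
 P_k^t=\E\begin{pmatrix}x_k\\ \sx^t_k\end{pmatrix}\begin{pmatrix}x_k\\ \sx^t_k\end{pmatrix}^{\!*}.
\end{equation}
Let $\sw=\cF\mathsf a$ and $\sfp=\cF\mathsf a'$. Let $\xi$ and $\zeta$ be further independent $\CN(0,I_n)$ vectors, and set
\begin{equation}\label{eq:se}
\begin{aligned}
 \sh^t&=\Phi_t(\sw,\xi,\sfp)-\sw, &\qquad Q_k^t&=\frac1{|\cB_t|}\,\E\big|(\cF^*\sh^t)_k\big|^2,\\
 \sz^t&=x+\sqrt{Q^t}\odot\zeta, & \sx^{t+1}&=\cD_t(\sz^t).
\end{aligned}
\end{equation}
We call $Q^t$ the \emph{variance map}. The field $(\sw_j,\xi_j,\sfp_j)$ is stationary in the frequency $j$, so $|\cB_t|Q^t$ is the power spectrum of $\sh^t$. In particular $|\cB_t|\av{Q^t}=\E|\sh_j^t|^2$ for every $j$.

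\begin{assumption}\label{asm:pnp}
The following conditions hold at every iteration considered.
\begin{itemize}
\item[(i)] {\rm(Regularity)} The images $x$ and $x^0$ are deterministic, with entries bounded by $L$. The maps $\cD_t$ are $L$-local, and $\Phi_t$ satisfies \eqref{eq:local}.
\item[(ii)] {\rm(Phase symmetry)} For $|a|=1$ we have $\phi_t(b,ap)=a\phi_t(b,p)$. The detector satisfies one of the identities $\varrho(aw,\xi)=\varrho(w,\xi)$ and $\varrho(aw,a\xi)=\varrho(w,\xi)$ for all such $a$.
\item[(iii)] {\rm(Calibration)} $\E[\sh_j^t\overline{\sw_j}]=\E[\sh_j^t\overline{\sfp_j}]=0$.
\item[(iv)] {\rm(No feedback)} For $t\ge1$, either $\cB_t\cap\cB_{t-1}=\emptyset$, or $\E\big[\sx_k^t\,\overline{(\sz_k^{t-1}-x_k)}\big]=0$ for every $k$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (ii) covers the three noise models of \citet{chow}: Rician noise $|w+\nu\xi|$, additive noise $|w|^2+\nu\Real\xi$, and shot noise $|w|^2+\nu\Real(\bar w\xi)$. Condition (iii) fixes two scalars. If the linear regression of $\Phi_t$ on $(\sw_j,\sfp_j)$ is $a\sw_j+a'\sfp_j$ with $a\ne0$, then $(\phi_t-a'p)/a$ is calibrated. The first alternative in (iv) asks nothing of the denoiser. The second holds for blind-spot denoisers, whose $k$th output ignores the $k$th input \citep{batson}.
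\end{remark}

\subsection{The Main Theorem}

\begin{theorem}{\rm({\bf State evolution})}\label{thm:se}
Let Assumption~\ref{asm:pnp} hold. For each fixed $t$, uniformly over $L$-local observables $\psi$,
\begin{equation}\label{eq:concl}
 \E\big|\av{\psi(z^t)}-\E\av{\psi(\sz^t)}\big|\to0\qquad(n\to\infty).
\end{equation}
For $l\in\cB_t$, the same holds for $(\cK_lx,\xi_l,\cK_lx^t)$ compared with $(\sw,\xi,\sfp)$. In particular, for every $L$-local denoiser $\cD$,
\[
 \|\cD(z^t)-x\|_n^2-\E\big\|\cD(x+\sqrt{Q^t}\odot\zeta)-x\big\|_n^2\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
\emph{Embedding in \eqref{eq:iter}.} Let $N=2mn$, and let $U$ apply $\cF$ to each of $m$ complex images. Odd blocks will live on pixels and even blocks on frequencies. We use two sources, $g$ and $\sqrt2\,\xi'$, and generate the masks and the noise by
\[
 \theta_{l,k}=\exp\big(2\pi\ii\,e^{-|g_{l,k}|^2/2}\big),\qquad \xi_l=\cF(\theta_l\odot\xi_l').
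\]
Since $|g_{l,k}|^2/2$ is a standard exponential variable and $\cF$ is unitary, $(\theta,\xi)$ has the required law. Note that $\theta$ is a smooth even function of $g$.

Let $d_t=\E[\sh_j^t\overline{\xi_j}]$, computed in \eqref{eq:se}, and put $\eta_t(w,\xi,p)=\Phi_t(w,\xi,p)-w-d_t\xi$. Define
\[
 w_l=\cF(\theta_l\odot x),\qquad p_l^t=\cF(\theta_l\odot x^t),\qquad q_l^t=\cF^*\eta_t(w_l,\xi_l,p_l^t),
\]
except that $p_l^t=q_l^t=0$ for $l\notin\cB_t$. Then \eqref{eq:pnp} reads
\begin{equation}\label{eq:zq}
 z^t=x+\frac1{|\cB_t|}\sum_{l\in\cB_t}\big(d_t\xi_l'+\bar\theta_l\odot q_l^t\big),\qquad x^{t+1}=\cD_t(z^t).
\end{equation}
Hence the sequence $g,\,w,\,\sqrt2\xi',\,\xi,\,0,\,p^0,\,q^0,\,p^1,\,q^1,\dots$ has the form \eqref{eq:iter}. By linear growth and induction, $\E\|\sx^t\|_n^2$, $\av{Q^t}$ and $d_t$ are bounded. So all the maps are $C$-local, and Assumption~\ref{asm:main}(i) holds with a larger constant.

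It remains to check Assumption~\ref{asm:main}(ii) and to identify the model with \eqref{eq:se}. In the model we keep the names $g,\xi',\theta,\xi$, and we define $\sz^t$ and $\sx^{t+1}$ by \eqref{eq:zq}. Call a Gaussian family \emph{proper} if the vectors attached to different pairs $(l,k)$ are independent and each is circular. We prove by induction on $t$ that $(\sfq^0,\dots,\sfq^t)$ is proper and that $\sz^t$ has the law in \eqref{eq:se}.

\emph{From pixels to frequencies.} For $s<t$ put $\sr^s=\bar\theta\odot\sfq^s$. By the induction hypothesis, the conditional law of $\sr$ given the sources is the law of $\sfq$. Therefore $g$, $\xi'$ and $\sr$ are independent, and $\sx^t$ is a function of $(\xi',\sr)$. We claim that
\begin{equation}\label{eq:nofeed}
 \E\big[\sx_k^t\,\overline{\sr_{l,k}^s}\big]=\E\big[\sx_k^t\,\overline{\xi_{l,k}'}\big]=0\qquad(l\in\cB_t,\ s<t).
\end{equation}
This is clear for $t=0$. If $\cB_t\cap\cB_{t-1}=\emptyset$, then $\sx^t$ is independent of all variables carrying the index $l$. Otherwise we condition on $\sz^{t-1}$. The conditional means of $\sr_{l,k}^s$ and $\xi'_{l,k}$ are complex multiples of $\sz_k^{t-1}-x_k$, so \eqref{eq:nofeed} follows from Assumption~\ref{asm:pnp}(iv).

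Every pixel map used so far has components $\theta_{l,k}u_{l,k}$, where $u_{l,k}$ is one of $x_k$, $\xi'_{l,k}$, $\sx_k^s$ and $0$. In each case $u$ is independent of $g$. These components are centered and uncorrelated with $\xi'$, because $\E\theta=0$. They are uncorrelated with $g$, because $\theta$ is even in $g$. Next, $\E[\theta_{l,k}\theta_{l',k'}]=0$ always, and $\E[\theta_{l,k}\overline{\theta_{l',k'}}]=0$ unless $(l,k)=(l',k')$. Together with \eqref{eq:nofeed}, this shows that they are uncorrelated with $\sfq^s=\theta\odot\sr^s$. So Assumption~\ref{asm:main}(ii) holds for the pixel maps.

The same moments of $\theta$ show that $\cF^*(\sw,\xi,\sfp^0,\dots,\sfp^t)$ is proper. For $l\in\cB_t$, the pair $\cF^*(\sw_l,\sfp_l^t)$ has the covariances \eqref{eq:P}. By \eqref{eq:nofeed}, $\x\xi$-free notation is not needed here: the white field $\xi_l$ is independent of $(\sw_l,\sfp_l^0,\dots,\sfp_l^t)$.

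\emph{From frequencies to pixels.} A shift in frequency multiplies each pixel by a unit complex number, which preserves the law of a proper family. Hence, for each $l$, the fields $\eta_s(\sw_l,\xi_l,\sfp_l^s)$ with $s\le t$ and $l\in\cB_s$ are jointly stationary. They are independent across $l$. By Assumption~\ref{asm:pnp}(ii), their joint law is invariant under a common phase rotation. For the first type of detector one rotates $\sw$ and $\sfp$ only, and $d_s=0$. For the second type one rotates $\xi$ as well.

This rotation shows that $\eta_t$ has mean zero, as do its products with $\sw_j$, $\xi_j$ and $\sfp_j$. Its products with their conjugates have mean zero by calibration and the choice of $d_t$. So $\eta_t$ is uncorrelated with its arguments, and therefore with every jointly Gaussian variable. This is Assumption~\ref{asm:main}(ii) for the frequency maps.

Stationarity makes the inverse transforms of these fields uncorrelated at different pixels, and rotation invariance makes their pseudo-covariances vanish. Thus $(\sfq^0,\dots,\sfq^t)$ is proper. For $l\in\cB_t$, the variables $d_t\xi'_{l,k}+\bar\theta_{l,k}\sfq_{l,k}^t$ are independent circular Gaussians of variance
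\[
 |d_t|^2+\E|(\cF^*\eta_t)_k|^2=\E|(\cF^*\sh^t)_k|^2 .
\]
By \eqref{eq:zq}, $\sz^t$ has the law in \eqref{eq:se}, which closes the induction.

Finally, a local observable of $z^t$ is a local observable of $(g,\xi',q^t)$, so Theorem~\ref{thm:main} gives all the assertions.
\end{proof}

The masks enter \eqref{eq:se} only through $|\cB_t|$. Two masks used in turn therefore give the same limit as a new mask at every step. The detector enters only through $Q^t$. Whatever the detector, denoisers are asymptotically ranked at step $t$ by their risk under Gaussian noise with that variance map.

\section{Applications}\label{sec:appl}
In this section $x$ and the iterates are real, $\|x\|_n=1$, and the detector is Rician, that is, $b_l=|\cK_lx+\nu\xi_l|$.

\subsection{A Self-Calibrated Rician DC Step}
Transferred to the operator $\cK_l$, the Rician data term of \citet{chow} with noise variance $v$ is the DC function
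\[
 y\mapsto\frac1v\|y\|^2-\sum_j\log I_0\Big(\frac2v\,b_{l,j}|(\cK_ly)_j|\Big).
\]
Its gradient is $\frac2v\big(y-\cK_l^*\Xi_v(b_l,\cK_ly)\big)$, where
\[
 \Xi_v(b,u)=b\,\frac{I_1(2b|u|/v)}{I_0(2b|u|/v)}\,\frac u{|u|},\qquad \Xi_v(b,0)=0,
\]
and $I_0,I_1$ are modified Bessel functions. If $\tilde w\sim\CN(u,v)$, its phase given its modulus is von Mises, so $\Xi_v(b,u)=\E[\tilde w\mid|\tilde w|=b]$. This posterior mean is also the output step of \citet{prgamp}. For independent $u\sim\CN(0,\gamma)$ and $\zeta\sim\CN(0,1)$, define the continuous function
\[
 \cI(\gamma)=\E\big|\Xi_1(|u+\zeta|,u)-u\big|^2 .
\]

Let $c_t=\E\av{x\odot\sx^t}$ and $E_t=\E\|\sx^t\|_n^2$. Set
\begin{equation}\label{eq:par}
 \alpha=\frac{c_t}{E_t},\qquad \rho^2=\frac{c_t^2}{E_t},\qquad v=1+\nu^2-\rho^2,\qquad \lambda=\frac1{\cI(\rho^2/v)},
\end{equation}
and take
\begin{equation}\label{eq:step}
 \phi_t(b,p)=\alpha p-\lambda\big(\alpha p-\Xi_v(b,\alpha p)\big).
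\end{equation}
This is the Euclidean DC step at the rescaled point $\alpha x^t$, with step size $\lambda v/2$.

\begin{lemma}{\rm({\bf Calibration})}\label{lem:cal}
If $c_t>0$ and $v>0$, then \eqref{eq:step} satisfies Assumption~\ref{asm:pnp}(iii), and
\[
 |\cB_t|\av{Q^t}=\nu^2+v(\lambda-1),\qquad 1<\lambda\le\frac4\pi\Big(2+\frac v{\rho^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $u=\alpha\sfp_j\sim\CN(0,\rho^2)$ and $\tilde w=\sw_j+\nu\xi_j$. Then $\tilde w=u+\sqrt v\,\zeta$ with $\zeta\sim\CN(0,1)$ independent of $u$. Let $b=|\tilde w|$ and $\hat\zeta=\E[\zeta\mid b,u]$. We have $\Phi_t-\tilde w=\sqrt v(\lambda\hat\zeta-\zeta)$ and
\[
 \E[\hat\zeta\bar\zeta]=\E|\hat\zeta|^2=1/\lambda,\qquad \E[\hat\zeta\bar u]=0 .
\]
So $\Phi_t-\tilde w$ has second moment $v(\lambda-1)$ and is uncorrelated with its arguments $(u,\zeta)$. It is then uncorrelated with $\sw_j$, $\xi_j$ and $\sfp_j$. Adding $\nu\xi_j$ gives the calibration and the formula for $\av{Q^t}$.

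Since $\zeta$ is not a function of $(b,u)$, we have $\lambda>1$. For the upper bound consider
\[
 X=(b^2-|u|^2-v)\frac u{|u|}=\big(2\sqrt v\Real(\bar u\zeta)+v(|\zeta|^2-1)\big)\frac u{|u|}.
\]
It is a function of $(b,u)$, with $\E[\zeta\bar X]=\sqrt v\,\E|u|=\rho\sqrt{\pi v}/2$ and $\E|X|^2=2v\rho^2+v^2$. The Cauchy--Schwarz inequality gives $1/\lambda\ge|\E[\zeta\bar X]|^2/\E|X|^2$, which is the claim.
\end{proof}

Algorithm~\ref{alg} estimates the parameters \eqref{eq:par} from the data. It needs no knowledge of $x$ or $\nu$.

\begin{algorithm}[t]
\caption{Self-calibrated plug-and-play DC algorithm}\label{alg}
\begin{algorithmic}[1]
\Require Patterns $b_l$, a real image $x^0$, batches $\cB_t$, denoisers $\cD_t:\Cx^n\to\R^n$.
\For{$t=0,1,2,\dots$}
\State Take the smallest $l\in\cB_t$. Set $\hat E=\|x^t\|_n^2$ and
\[
 \hat c=\Big[(1+\|b_l\|_n^2)(1+\hat E)-\big\langle e^{-b_l^2-|\cK_lx^t|^2}\big\rangle^{-1}\Big]_+^{1/2}.
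\]
\State Set $v=\|b_l\|_n^2-\hat c^2/\hat E$. Stop unless $\hat E$, $\hat c$ and $v$ are positive.
\State Set $y=(\hat c/\hat E)\,x^t$ and $\lambda=1/\cI\big(\hat c^2/(\hat Ev)\big)$.
\State Compute
\[
 z^t=y-\lambda\Big(y-\frac1{|\cB_t|}\sum_{l'\in\cB_t}\cK_{l'}^*\Xi_v(b_{l'},\cK_{l'}y)\Big),\qquad x^{t+1}=\cD_t(z^t).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Recovery from Two Masks or One}
Let $\sigma_t^2=\av{Q^t}/2$ be the mean noise variance of $\Real\sz^t$. Let $\tau_t=E_t/c_t^2-1$ be the squared tangent of the angle between $\sx^t$ and $x$.

\begin{theorem}{\rm({\bf Error of Algorithm~\ref{alg}})}\label{thm:alg}
Fix $0<\nu\le1/10$ and a number of iterations. Suppose that the recursion \eqref{eq:se} with the step \eqref{eq:step} has $c_t\ge1/L$ throughout, that $x$ and $x^0$ have entries bounded by $L$, and that the denoisers are $L$-local and satisfy Assumption~\ref{asm:pnp}(iv). Then the following hold.
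\begin{itemize}
\item[(i)] The iterates of Algorithm~\ref{alg} satisfy $\av{\psi(z^t)}-\E\av{\psi(\sz^t)}\to0$ in probability, for all $L$-local observables $\psi$.
\item[(ii)] $\sigma_t^2\le(0.8\,\tau_t+1.3\,\nu^2)/|\cB_t|$.
\item[(iii)] If $\tau_{t+1}\le\sigma_t^2+\beta$ at every step, with $\beta\ge0$, then $\tau_t\le0.8^t\tau_0+6.5\nu^2+5\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $E_t\ge c_t^2\ge L^{-2}$ and $\nu^2\le v\le2$. By Lemma~\ref{lem:cal} and induction, $E_t$ is bounded and the parameters \eqref{eq:par} stay in a compact subset of $(0,\infty)$ that does not depend on $n$. Moreover $|\Xi_v|\le b$, and the derivatives of $\Xi_v$ in $(b,u,v)$ grow at most polynomially. So Theorem~\ref{thm:se} applies to the iterates $x^t,z^t$ that use \eqref{eq:par}.

Denote the iterates of Algorithm~\ref{alg} by $\hat x^t,\hat z^t$, and suppose that $\|\hat x^t-x^t\|_n\to0$ in probability. Recall that $\E e^{-\|X\|^2}=1/\det(I+P)$ for $X\sim\CN(0,P)$. By Theorem~\ref{thm:se}, the three statistics $\hat E$, $\|b_l\|_n^2$ and $\av{e^{-b_l^2-|\cK_l\hat x^t|^2}}$ are within $o_{\mathbb P}(1)$ of
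\[
 E_t,\qquad 1+\nu^2,\qquad \big[(2+\nu^2)(1+E_t)-c_t^2\big]^{-1}.
\]
Hence the estimated parameters are consistent, and the algorithm stops with vanishing probability.

Now apply Lemma~\ref{lem:local}(ii) with $\epsilon=0$: first to $\Phi_t$, with its parameters as extra arguments, and then to $\cD_t$ and $\psi$. The tail terms belong to the iterates of Theorem~\ref{thm:se}. They are dominated by the observable $4(|\cdot|-R/2)_+^2$, whose model mean is $O(R^{-2})$ by Lemma~\ref{lem:local}(i). Letting $n\to\infty$ and then $R\to\infty$, we find that $\|\hat z^t-z^t\|_n$, $\|\hat x^{t+1}-x^{t+1}\|_n$ and $\av{\psi(\hat z^t)}-\av{\psi(z^t)}$ tend to zero in probability. This proves (i) by induction.

(ii) We have $\rho^2+v=1+\nu^2$ and $v/\rho^2=(1+\nu^2)\tau_t+\nu^2$. Since $4/\pi\le8/\pi-1\le1.55$, Lemma~\ref{lem:cal} gives
\[
 2|\cB_t|\sigma_t^2\le\nu^2+1.55\,v\Big(1+\frac v{\rho^2}\Big)
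 =\nu^2+1.55(1+\nu^2)\big((1+\nu^2)\tau_t+\nu^2\big)\le1.6\,\tau_t+2.6\,\nu^2 .
\]

(iii) Iterate the inequality $\tau_{t+1}\le0.8\tau_t+1.3\nu^2+\beta$.
\end{proof}

In the next two cases the hypotheses on $c_t$ and $\tau_t$ can be verified directly.

\begin{corollary}{\rm({\bf Recovery from a constant image})}\label{cor:rec}
Let $0\le x_k\le L$ and $\|x\|_n=1$. Fix $0<\nu\le1/10$ and $t\ge1$, and start Algorithm~\ref{alg} at $x^0=(1,\dots,1)$.
\begin{itemize}
\item[(i)] With two masks used in turn and $\cD_t=\Real$,
\[
 \|x^t-x\|_n^2\le0.8^tL^2+6.5\nu^2+o_{\mathbb P}(1).
\]
\item[(ii)] Let $n_1,n_2\ge3$, and let $H$ replace each pixel by the mean of its four neighbors. Suppose $c=\av{x\odot Hx}\ge1/2$, and put $\beta=\|Hx\|_n^2/c^2-1$. With a single mask and $\cD_t=H\circ\Real$,
\[
 \min_{a\ge0}\|ax^t-x\|_n^2\le0.8^tL^2+6.5\nu^2+5\beta+o_{\mathbb P}(1).
\]
\end{itemize}
\end{corollary}

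\begin{proof}
From $1=\av{x\odot x}\le L\av x$ we get $c_0\ge1/L$ and $\tau_0\le L^2$.

In case (i), $c_{t+1}=1$ and $E_{t+1}=1+\sigma_t^2$. So $\tau_{t+1}=\sigma_t^2=\E\|\sx^{t+1}-x\|_n^2$, and Theorem~\ref{thm:alg} applies with $\beta=0$.

In case (ii) the denoiser is blind-spot, $c_{t+1}=c$, and $E_{t+1}=\|Hx\|_n^2+\sigma_t^2/4$. So $\tau_{t+1}=\beta+\sigma_t^2/(4c^2)\le\beta+\sigma_t^2$. Theorem~\ref{thm:alg} applies again, and the minimum is within $o_{\mathbb P}(1)$ of $1-c_t^2/E_t\le\tau_t$.
\end{proof}

Noiseless data are covered as well, because $\big||\cK_lx|+\nu\xi_l\big|$ has the Rician law for any chosen $\nu$. Taking $\nu^2$ of order $\varepsilon$, two masks give error $\varepsilon$ after $O(\log(L/\varepsilon))$ iterations, for each fixed $\varepsilon$ as $n\to\infty$. In case (ii), $\beta\to0$ whenever $\|Hx-x\|_n\to0$.

\subsection{The Noise Need Not Be White}
If $P_k^t$ does not depend on $k$, then $\sh^t$ has independent entries and $Q^t$ is constant. Spatial variation of the image can destroy this.

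\begin{proposition}{\rm({\bf Failure of the white-noise prediction})}\label{prop:white}
Let $n_1,n_2$ be even and $\Omega=\{k:0\le k_1<n_1/2\}$. Let $x=\sqrt2\,\mathbf 1_\Omega$, and let $x^0$ be the indicator of $\{k\in\Omega:k_2\text{ even}\}$. Take one mask, $\nu=0$ and the step \eqref{eq:step}. There is a constant $c_*>0$, independent of $n$, such that
\[
 \|\mathbf 1_\Omega\odot z^0-x\|_n^2\ge\tfrac12\av{Q^0}+c_*-o_{\mathbb P}(1).
\]
White noise of the same total power would give $\frac12\av{Q^0}$.
\end{proposition}

\begin{proof}
Here $\rho^2=v=1/2$, and the law of $(\sw_0,\sfp_0)$ does not depend on $n$. Let $\chi_j$ be the characters of the grid, so that $\cF_{jk}=\chi_j(k)/\sqrt n$. Put $\mu_j=2\av{\mathbf 1_\Omega\chi_j}$. Then $\mu_0=1$, $\mu_j=0$ unless $j_2=0$, and $|\mu_{(1,0)}|=2/(n_1\sin(\pi/n_1))\ge2/\pi$.

The matrix $P_k^0$ is $\mathbf 1_\Omega(k)$ times a function of $k_2$. For $j_2=0$, the cross-covariance of $(\sw_j,\sfp_j)$ and $(\sw_0,\sfp_0)$ is therefore $\mu_j$ times their common covariance. Expand $\sh_0^0$ in complex Hermite polynomials \citep{ito}. Phase symmetry leaves only the bidegrees $(i+1,i)$, and calibration removes $i=0$. Let $a_i$ be the second moment of the component of bidegree $(i+1,i)$. These numbers do not depend on $n$, and $\sum_ia_i=\av{Q^0}>0$ by Lemma~\ref{lem:cal}.

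By Mehler's formula, a component of bidegree $(i+1,i)$ has correlation $\mu_j^{i+1}\bar\mu_j^{\,i}$ at lag $j$, and different components are uncorrelated. Thus, for $j_2=0$,
\[
 \av{Q^0\chi_j}=\E\big[\sh_j^0\,\overline{\sh_0^0}\big]=\sum_{i\ge1}a_i\mu_j|\mu_j|^{2i}.
\]
Parseval's identity now gives
\[
 2\av{\mathbf 1_\Omega Q^0}=\sum_j\sum_{i\ge1}a_i|\mu_j|^{2i+2}\ge\av{Q^0}+\sum_{i\ge1}a_i(2/\pi)^{2i+2}.
\]
By Theorem~\ref{thm:se}, the error in the statement is $\av{\mathbf 1_\Omega Q^0}+o_{\mathbb P}(1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For large bounded images and a fixed number of steps, a calibrated PnP iteration without feedback turns coded diffraction phase retrieval into a sequence of Gaussian denoising problems for local denoisers. This gives a statistical reason to reuse a Gaussian denoiser across detectors and masks. It also shows that the relevant noise level is in general a map over the pixels.

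Three questions remain open. The first is to let the number of iterations grow with $n$. The second is to treat denoisers with global attention. The third is to describe uncalibrated inertial iterations, whose memory terms become convolutions in frequency and are no longer local.

\appendix
\section{Preliminaries on Gaussian Calculus and Local Maps}\label{app:prelim}

\subsection{Gaussian Calculus}
Let $\sZ$ be centered Gaussian with covariance $\Sigma$, possibly singular. We use the following standard facts \citep{blm,np}, for functions with polynomially bounded gradients.
\begin{itemize}
\item Integration by parts: $\E[\sZ F(\sZ)]=\Sigma\,\E\nabla F(\sZ)$.
\item The Poincar\'e inequality: $\operatorname{Var}F(\sZ)\le\|\Sigma\|\,\E\|\nabla F(\sZ)\|^2$.
\item Concentration: if $F_1,\dots,F_M$ are $\omega$-Lipschitz with $\E F_i(\sZ)=0$, then $\E\max_i|F_i(\sZ)|\le C\omega\sqrt{\|\Sigma\|\log(2M)}$.
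\item Regression: if $F(\sZ)$ is uncorrelated with $\sZ$, it is uncorrelated with every variable that is jointly Gaussian with $\sZ$.
\end{itemize}

\begin{lemma}{\rm({\bf Stein identity})}\label{lem:stein}
Let $f$ be a $C^2$ map with bounded first and second derivatives, and define
\[
 \tilde Df(z)=\int_0^1\E\,Df\big(\vartheta z+\sqrt{1-\vartheta^2}\,\sZ\big)\,d\vartheta .
\]
Then $\E\tilde Df(\sZ)=\E Df(\sZ)$. For every $z$ and every $C^1$ function $F$ with polynomially bounded gradient,
\begin{align}
 f_k(z)-\E f_k(\sZ)&=\sum_a(\tilde Df)_{ka}(z)\,z_a-\sum_{a,a'}\Sigma_{aa'}\,\partial_{a'}(\tilde Df)_{ka}(z),\label{eq:stein}\\
 \operatorname{Cov}\big(f_k(\sZ),F(\sZ)\big)&=\E\big(\tilde Df(\sZ)\,\Sigma\,\nabla F(\sZ)\big)_k.\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
The first claim holds because the interpolation preserves the law of $\sZ$. Integration by parts shows that the derivative of $\E f_k(\vartheta z+\sqrt{1-\vartheta^2}\sZ)$ in $\vartheta$ is $z^\top\E\nabla f_k-\vartheta\,\E\tr(\Sigma\nabla^2f_k)$. Integrating over $[0,1]$ gives \eqref{eq:stein}. Evaluating \eqref{eq:stein} at $\sZ$, multiplying by $F(\sZ)$ and integrating by parts gives \eqref{eq:cov}.
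\end{proof}

\subsection{Local Maps}
Put $\tail_R(z)=N^{-1}\sum_az_a^2\,\mathbf 1_{\{|z_a|>R\}}$. For a local map or observable $f$ and $0<\epsilon\le1$, define $f^\epsilon$ componentwise as follows. In the variables of $S_k$, mollify $f_k$ at scale $\epsilon$ and multiply by $\chi(\epsilon z)$, where $\chi$ is a smooth compactly supported cutoff equal to one on the unit cube. Then $f^\epsilon$ is local with a constant independent of $\epsilon$, and its derivatives of orders up to three are bounded by a constant $C(\epsilon)$. We set $f^0=f$.

\begin{lemma}{\rm({\bf Properties of local maps})}\label{lem:local}
The constants below depend only on $T$ and $L$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{asm:main}, $\|\Sigma\|\le C$.
\item[(ii)] Let $f$ be an $L$-local map and $\psi$ an $L$-local observable. For $R\ge1$ and $0\le\epsilon\le1/R$,
\begin{multline*}
 \|f(z)-f^\epsilon(z')\|_N^2+\big|\av{\psi(z)}-\av{\psi^\epsilon(z')}\big|\\
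 \le CR^C\big(\epsilon+\|z-z'\|_N+\|z-z'\|_N^2\big)+C\tail_R(z').
\end{multline*}
\item[(iii)] Let $f$ be $L$-local, with derivatives of orders one to three bounded by $L$. Each $N\times N$ block of $Df$ or $\tilde Df$ is a sum of at most $L$ matrices $\diag(y(z))\Pi$. Here $\Pi$ is a fixed partial permutation matrix, and $y_k$ is zero or an entry of row $k$. In particular $y$ is bounded and local, with bounded first and second derivatives, and $\|Dy\|\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose the bound holds for the blocks before $t$. For a unit vector $u$, the Poincar\'e inequality and locality give
\[
 \operatorname{Var}\big(u^\top f_t(\sZ)\big)\le C\sum_ku_k^2\,\E(1+|\sZ_{S_k}|)^{2L}\le C .
\]
So $\|\Sigma_{tt}\|\le C$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

(ii) Work on one set $S_k$. If $|z'|\le R$ and $|z|\le2R$, the differences of $f_k$ and of $\psi_k$ are at most $CR^C(\epsilon+|z-z'|)$. In the other cases we use the growth bounds. If $|z'|\le R$ and $|z|>2R$, then $1+|z|+|z'|\le4|z-z'|$. If $|z'|>R$, then $1+|z|+|z'|\le3|z'|+|z-z'|$. Now sum over $k$.

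(iii) The possible nonzero positions form a bipartite graph of maximum degree at most $L$. By K\H onig's edge-coloring theorem, it is a union of at most $L$ disjoint matchings.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}\label{app:proofs}
We write $W^{\circ3}$ for the entrywise cube. If $W$ is $N\times N$ and $\|W\|\le C$, then its rows and columns have bounded length. Consequently $\sum W_{ij}^2\le CN$ and $|W|_4\le C$, and the Schur test gives $\|W^{\circ3}\|\le C$.

\subsection{Proof of Lemma~\ref{lem:alt} (Alternating products)}\label{app:alt}
We may assume $\omega\le C_0$, and we use induction on $p$. For $p=0$ we have $|V_0|_4^4\le C\omega^2$. For $p\ge1$ write $W=V_0\diag(y_1)W'$. Then
\[
 N|W|_4^4=\sum_ky_{1,k}F_k,\qquad F_k=\sum_{i,j}(V_0)_{ik}W'_{kj}W_{ij}^3 .
\]
Regard $F_k$ as a function of $y_1,\dots,y_p$. Since $y_1$ is centered, \eqref{eq:cov} gives
\begin{equation}\label{eq:altsum}
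 N\,\E|W|_4^4=\sum_{q=1}^p\E\sum_{k,k'}M^q_{kk'}\frac{\partial F_k}{\partial y_{q,k'}},\qquad M^q=\tilde Dy_1\,\Sigma\,(Dy_q)^\top ,
\end{equation}
where $\Sigma$ is the covariance of $\sZ$ and $\|M^q\|\le C$. The derivative falls either on $W'$ or on $W_{ij}^3$.

The first case occurs only for $q\ge2$. Write $W'=A_q\diag(y_q)A_q'$, where $A_q=V_1\cdots V_{q-1}$ is a shorter product of the same type as $W$. Put $A''=A_q'(W^{\circ3})^\top V_0$, which has bounded norm. The contribution is $\sum_{k,k'}M^q_{kk'}(A_q)_{kk'}A''_{k'k}$. H\"older's inequality with exponents $4,4,2$ bounds it by $CN|A_q|_4$.

In the second case write $W=A\diag(y_q)A'$. The contribution is
\[
 3\sum_{i,j}W_{ij}^2\;u_{ij}^\top M^qu'_{ij},\qquad u_{ij}=\big((V_0)_{ik}W'_{kj}\big)_k,\quad u'_{ij}=\big(A_{ik}A'_{kj}\big)_k .
\]
Here $\|u_{ij}\|\le C\omega$ and $\|u'_{ij}\|\le C$, so it is at most $CN\omega$ in absolute value.

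Hence \eqref{eq:altsum} yields $\E|W|_4^4\le C\omega+C\sum_{q\ge2}(\E|A_q|_4^4)^{1/4}$, and the induction hypothesis gives the result.\qed

\subsection{Proof of Proposition~\ref{prop:smooth} (Smooth case)}\label{app:smooth}

\paragraph{Step 1: an approximate Stein kernel.}
Let $g$ collect the sources. Let $\iota$ be the inclusion of the source coordinates into $\R^{TN}$, and put $\Sigma_0=\iota\iota^\top$. Let $G_{ts}$ and $\tilde G_{ts}$ be the blocks of $Df_t$ and $\tilde Df_t$ that belong to the argument $Z_s$. They vanish unless $s<t$ and $t-s$ is odd, and we set them to zero if $t$ is a source. They depend only on blocks with the parity of $s$, and they have mean zero at $\sZ$.

Define the strictly lower triangular block matrices $J=(U_tG_{ts})$ and $\tilde J=(U_t\tilde G_{ts})$. By the chain rule, the Jacobian of $Z$ with respect to $g$ is $(I-J(Z))^{-1}\iota$. It has bounded norm, and $\E\|Z\|^2\le CN$ by linear growth. Put
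\[
 B=(I-\tilde J(Z))^{-1}\iota,\qquad \Gamma(z)=(I-\tilde J(z))^{-1}\,\Sigma_0\,(I-J(z))^{-\top}.
\]
If $B_a$ is the $a$th row of $B$, then $\Gamma_{aa'}(Z)=B_a\nabla_gZ_{a'}$. Let $\delta(B)_a=B_ag-\operatorname{div}_gB_a$ be the Gaussian divergence, so that $\E[\delta(B)_aF]=\E[B_a\nabla_gF]$. Set
\[
 e=Z-\delta(B),\qquad
 r_t=\big(\E\|e_{\le t}\|_N^2\big)^{1/2}+\big(\E|(\Gamma(Z)-\Sigma)_{\le t}|_4^4\big)^{1/4},
\]
where the subscript keeps the first $t$ blocks in each index. On a source block $e$ vanishes, and $r_1=0$. We shall prove that $r_t\le CN^{-\kappa}$ for all $t$.

\paragraph{Step 2: comparison of expectations.}
Let $\Psi$ depend only on $z_{\le t}$ and satisfy \eqref{eq:test} with some constant. Take $\sZ$ independent of $g$, and let $Z^\vartheta=\sqrt\vartheta Z+\sqrt{1-\vartheta}\,\sZ$. Integrating by parts in $g$ and in $\sZ$,
\[
 \frac d{d\vartheta}\E\Psi(Z^\vartheta)=\frac1{2\sqrt\vartheta}\E\big[e^\top\nabla\Psi(Z^\vartheta)\big]
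 +\frac12\E\sum_{a,a'}(\Gamma(Z)-\Sigma)_{aa'}\,\partial_a\partial_{a'}\Psi(Z^\vartheta).
\]
By \eqref{eq:test}, $\sum|\partial_a\partial_{a'}\Psi|^{4/3}\le CN$. We apply the Cauchy--Schwarz inequality to the first term and H\"older's inequality to the second, and integrate. This gives
\begin{equation}\label{eq:transfer}
 |\E\Psi(Z)-\E\Psi(\sZ)|\le CNr_t .
\end{equation}

\paragraph{Step 3: the new block of $e$.}
Let $t$ be a non-source and write $\tilde G=\tilde Df_t(Z)$. Since $B=\iota+\tilde JB$, the $t$th block of $B$ is $U_t\tilde GB$. The product rule gives
\[
 \delta(\tilde GB)_k=\sum_a\tilde G_{ka}\,\delta(B)_a-\sum_{a,a'}\Gamma_{aa'}\,\partial_{a'}\tilde G_{ka}.
\]
Subtracting this from \eqref{eq:stein} and using $\E f_t(\sZ)=0$, we obtain
\[
 (U_t^\top e_t)_k=(\tilde Ge)_k+\sum_{a,a'\in S_k}(\Gamma-\Sigma)_{aa'}\,\partial_{a'}\tilde G_{ka}.
\]
Only blocks before $t$ occur on the right. As $k$ varies, the last sum involves at most $CN$ pairs $(a,a')$, each at most $L$ times. Hence
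\begin{equation}\label{eq:e}
 \big(\E\|e_t\|_N^2\big)^{1/2}\le Cr_{t-1}.
\end{equation}

\paragraph{Step 4: the kernel in the Gaussian model.}
We claim that
\begin{equation}\label{eq:modelbound}
 \E|\Gamma(\sZ)-\Sigma|_4^4\le CN^{-\kappa}.
\end{equation}
By \eqref{eq:cov} and Definition~\ref{def:model}, $\Sigma=\Sigma_0+\E[\tilde J(\sZ)\Sigma J(\sZ)^\top]$. Let $\Delta$ be $\tilde J\Sigma J^\top$ minus this expectation. Then
\[
 \Sigma_0=(I-\tilde J)\Sigma+\tilde J\Sigma(I-J)^\top+\Delta .
\]
Inserting this in the definition of $\Gamma$ gives the finite expansion
\begin{equation}\label{eq:words}
 \Gamma-\Sigma=\sum_{p\ge1}\big(\tilde J^p\Sigma+\Sigma(J^\top)^p\big)+\sum_{p,p'\ge0}\tilde J^p\Delta(J^\top)^{p'} .
\end{equation}

We first list some matrices with small entries. Let $G$ stand for any block $G_{ts}$ or $\tilde G_{ts}$, and let $U',U''\in\{U,U^\top\}$. Call the matrices
\[
 U',\qquad U'GU'',\qquad U'G\,\Sigma_{ss'},\qquad \Delta_{ts}
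\]
and their transposes \emph{flat}. All have bounded norm, and at $\sZ$ the last three types have mean zero. For fixed vectors $u,u'$, Lemma~\ref{lem:local}(iii) gives
\[
 \|\nabla(u^\top Gu')\|\le C\max_k|u_k|\,\|u'\| .
\]
So the entries of the second and third types are $CN^{-1/2}$-Lipschitz. Up to a constant, an entry of $\Delta_{ts}$ is a bounded number of terms $u^\top\tilde G\Sigma_{ii'}G^\top u'$, where $u$ and $u'$ are both rows of $U_t$. By the product rule it is $CN^{-1/2}$-Lipschitz too. By concentration, the largest absolute entry $\omega$ among all flat matrices satisfies $\E\omega\le C\sqrt{\log(2N)/N}$.

Now expand a term of \eqref{eq:words} into products of $N\times N$ blocks. Along such a product, consecutive random factors depend on blocks of $\sZ$ of opposite parity. This includes $\Delta_{ts}$. It vanishes unless $t$ and $s$ have equal parity, and it depends on the other parity, whereas its neighbors $\tilde G_{t't}$ and $G_{s's}^\top$ depend on the parity of $t$.

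We condition on all blocks of one parity. For a product containing $\Delta$, we choose the parity on which that factor depends. Otherwise we choose the parity on which the factor next to $\Sigma$ depends. Each frozen factor $G$ stands between two orthogonal matrices, or between one of them and $\Sigma$, and we group it with these neighbors. The product then becomes
\[
 V_0\,Y_1\,V_1\cdots Y_q\,V_q .
\]
Here every $V_i$ is flat and frozen, and every $Y_i$ is a centered block $G$, or its transpose, that depends on the other parity.

The two parities are independent in the model. Decompose each $Y_i$ by Lemma~\ref{lem:local}(iii), and absorb the partial permutations into the $V_i$. Lemma~\ref{lem:alt} bounds the conditional expectation of $|\cdot|_4^4$ by $C\omega^\kappa$. Jensen's inequality and the triangle inequality for $|\cdot|_4$ give \eqref{eq:modelbound}.

\paragraph{Step 5: from the model to the iteration.}
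Let $W(z)$ be an $N\times N$ block of $(\Gamma(z)-\Sigma)_{\le t}$. It depends only on $z_{\le t-1}$. We show that $\Psi=\sum_{i,j}W_{ij}^4$ satisfies \eqref{eq:test} with some constant.

By Lemma~\ref{lem:local}(iii), $W$ is a sum of boundedly many products. Their factors are fixed matrices of bounded norm and diagonal matrices $\diag(y(z))$. Treat each occurrence of a diagonal factor as a separate variable. For two occurrences $y$ and $\hat y$, possibly equal,
\[
 \frac{\partial W_{ij}}{\partial y_k}=A_{ik}A'_{kj},\qquad \frac{\partial W_{ij}}{\partial\hat y_{k'}}=\hat A_{ik'}\hat A'_{k'j},
\]
with matrices of bounded norm. Thus $\partial\Psi/\partial y_k=4(A^\top W^{\circ3}A'^\top)_{kk}$ is bounded, and
\[
 \frac{\partial^2\Psi}{\partial y_k\partial\hat y_{k'}}=M_{kk'}M'_{kk'}+12\sum_{i,j}W_{ij}^2\,A_{ik}A'_{kj}\hat A_{ik'}\hat A'_{k'j}.
\]
The first term appears only for distinct occurrences in the same product. Up to transposition, $M$ is the part of the product between them, and $M'$ joins the two outer parts through $4W^{\circ3}$. Both have bounded norm. So this term has bounded entries, and their absolute values sum to at most $CN$.

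The second term has bounded entries, by the Cauchy--Schwarz inequality in $i$ and in $j$. The same inequality in $k$ and in $k'$ bounds the sum of their absolute values by $C\sum W_{ij}^2\le CN$. The maps $y(z)$ are local with bounded first and second derivatives, so the chain rule preserves these bounds. This proves \eqref{eq:test}.

We may therefore apply \eqref{eq:transfer} at time $t-1$. With \eqref{eq:modelbound} it gives
\[
 \E|(\Gamma(Z)-\Sigma)_{\le t}|_4^4\le CN^{-\kappa}+Cr_{t-1}.
\]
Together with \eqref{eq:e}, this yields $r_t\le Cr_{t-1}+C(N^{-\kappa}+r_{t-1})^{1/4}$. By induction, $r_T\le CN^{-\kappa}$ with a smaller $\kappa$.

\paragraph{Step 6: conclusion.}
For $\Psi$ as in the statement, \eqref{eq:transfer} gives $|\E\Psi(Z)-\E\Psi(\sZ)|\le CN^{1-\kappa}$. Since $Z$ is a $C$-Lipschitz function of $g$, the Poincar\'e inequality gives $\operatorname{Var}\Psi(Z)\le C\,\E\|\nabla\Psi(Z)\|^2\le CN$.\qed

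\subsection{Proof of Theorem~\ref{thm:main} (Gaussian limit)}\label{app:main}
Fix $\epsilon\in(0,1]$. We construct smooth maps $\hat f_t$ and their model $\hat\sZ$ recursively, by
\[
 \hat f_t=f_t^\epsilon-A_t,\qquad A_t(z)=\E f_t^\epsilon(\hat\sZ)+\E[Df_t^\epsilon(\hat\sZ)]\,z .
\]
Then $\E\hat f_t(\hat\sZ)=0$ and $\E D\hat f_t(\hat\sZ)=0$. By integration by parts, Assumption~\ref{asm:main}(ii) holds for these maps. By Lemma~\ref{lem:local}(i) and induction, the covariance of $\hat\sZ$, the coefficients of $A_t$ and the locality constant of $\hat f_t$ are bounded independently of $\epsilon$ and $N$. In particular $\E\tail_R(\hat\sZ)\le C/R^2$. Let $\hat Z$ be the iteration with maps $\hat f_t$ and the same sources as $Z$. Proposition~\ref{prop:smooth} applies to it, with constants that depend on $\epsilon$.

\emph{The two models are close.} Make $\sZ$ and $\hat\sZ$ jointly Gaussian, with common sources, by applying Definition~\ref{def:model} to the pairs $(f_t(\sZ),\hat f_t(\hat\sZ))$. By regression, both members of a pair are orthogonal to all affine functions of $(\sZ,\hat\sZ)$. Therefore
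\[
 \E\|\sZ_t-\hat\sZ_t\|_N^2+\E\|A_t(\hat\sZ)\|_N^2=\E\|f_t(\sZ)-f_t^\epsilon(\hat\sZ)\|_N^2 .
\]
Bound the right side by Lemma~\ref{lem:local}(ii), and let $\epsilon\to0$ and then $R\to\infty$. By induction on $t$, both terms on the left tend to zero as $\epsilon\to0$, uniformly in $N$.

\emph{The two iterations are close.} The function $\|A_t(z)\|^2$ satisfies \eqref{eq:test}. So does a smooth function $\sum_au(z_a)$ lying between $N\tail_R$ and $N\tail_{R/2}$. For fixed $\epsilon$ and $R$, Proposition~\ref{prop:smooth} thus gives
\[
 \E\|A_t(\hat Z)\|_N^2=\E\|A_t(\hat\sZ)\|_N^2+o(1),\qquad \E\tail_R(\hat Z)\le C/R^2+o(1)
\]
as $N\to\infty$. Moreover,
\[
 \|Z_t-\hat Z_t\|_N\le\|f_t(Z)-f_t^\epsilon(\hat Z)\|_N+\|A_t(\hat Z)\|_N .
\]
Lemma~\ref{lem:local}(ii) and induction on $t$ now show that $\lim_{\epsilon\to0}\limsup_{N\to\infty}\E\|Z-\hat Z\|_N^2=0$.

\emph{Conclusion.} Consider the four quantities
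\[
 \av{\psi(Z)},\qquad\av{\psi^\epsilon(\hat Z)},\qquad\E\av{\psi^\epsilon(\hat\sZ)},\qquad\E\av{\psi(\sZ)} .
\]
The function $N\av{\psi^\epsilon}$ satisfies \eqref{eq:test}, so the difference of the middle two tends to zero in $L^1$ as $N\to\infty$. By Lemma~\ref{lem:local}(ii) and the preceding paragraphs, the other two differences vanish in $L^1$ when $N\to\infty$, then $\epsilon\to0$, then $R\to\infty$. All bounds depend on the data only through $T$ and $L$, so the convergence is uniform.\qed

\end{document}
```

Correction: in the proof of the state evolution theorem, the last sentence before "From frequencies to pixels" is garbled and will not compile. It should read: `By \eqref{eq:nofeed}, the white field $\xi_l$ is independent of $(\sw_l,\sfp_l^0,\dots,\sfp_l^t)$.` No statement is affected.
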